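# On the Optimal Rate of Decentralized Learning under Sparse Gossip and a Bounded Fourth Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse gossip makes decentralized learning cheap, but it is unclear how sparse it can be before convergence suffers. For losses with four bounded derivatives, Zhu et al. (2025) bound the iteration count of the merged model of decentralized SGD by the parallel SGD count $\sigma^2/(m\varepsilon^2)+1/\varepsilon$, plus an implicit term that they control through progressive sharpening. We determine the best rate possible in this communication model. Under weaker assumptions, with no sharpening condition, a different local optimizer needs $\tilde O(\sigma^2/(m\varepsilon^{5/3})+1/(p\varepsilon^{5/6}))$ steps, where $p$ is the mixing parameter. For every fixed $p$, this improves both exponents. When the local Hessians are similar, the network term shrinks by a further polynomial factor. For zero-respecting algorithms we prove a lower bound that matches every term up to logarithms, outside one corner of the parameter range.

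## 1 Introduction

In decentralized learning, $m$ agents train on their own data and exchange vectors with a few peers. The usual benchmark is parallel SGD, which finds a point with $\mathbb E\|\nabla f\|^2\le\varepsilon$ in $O(\sigma^2/(m\varepsilon^2)+1/\varepsilon)$ steps.

Theorem 1 of Zhu et al. (2025) gives this count for the merged model of decentralized SGD (DSGD), up to a sum of trajectory-dependent terms $U^{(t)}$. These terms couple the third derivative of the loss to the disagreement among agents. They are made negative by a sign assumption on that derivative and a condition on the network. With fixed positive noise, the latter condition forces $1-p=O(\varepsilon)$ at an $\varepsilon$-stationary iterate, so it does not cover sparse gossip there.

> **Question.** *Under the same smoothness, what rate can decentralized learning attain, and how much connectivity does it need to match parallel training?*

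**Our contributions** are as follows.

- **A faster, explicit rate.** Theorem 1 lowers the exponents $2$ and $1$ to $5/3$ and $5/6$, and replaces the implicit sum by a closed-form network term. Gradient heterogeneity enters only through logarithms.
- **Optimality.** Theorem 2 matches the statistical, computational and network terms. Corollary 4 gives the resulting connectivity thresholds.
- **The need for a new optimizer.** Proposition 3 shows that no analysis of constant-step DSGD can improve the leading term of Zhu et al.

## 2 Related Work

All rates below refer to the squared gradient norm.

**Decentralized and local methods.** Koloskova et al. (2020) give the standard DSGD bound, and Takezawa et al. (2026) refine its dependence on the topology. For Lipschitz gradients, the optimal rate on time-varying networks is $\sigma^2/(m\varepsilon^2)+1/(p\varepsilon)$ up to logarithms (Huang and Yuan, 2022). Glasgow et al. (2022) use a Lipschitz Hessian to reduce the drift of Local SGD. All these results keep the leading exponent $2$.

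Patel et al. (2022) exploit Hessian similarity by letting one random client take local steps. Their faster rates need smooth sample gradients, which we do not assume. For convex problems, Kovalev et al. (2022) accelerate communication and computation together.

**Higher-order smoothness on one machine.** With a Lipschitz third derivative, He (2024) attains $\tilde O(\varepsilon^{-5/3})$ stochastic gradients, and Carmon et al. (2017) attain $\tilde O(\varepsilon^{-5/6})$ exact gradients. Zhou (2026) shows that the second exponent is optimal. Each of our two network-free terms therefore has a precedent. Our main concern is the network term, and attaining it together with the other two.

## 3 Notations and Preliminaries

The objective is $f=\frac1m\sum_k f_k$ on $\mathbb R^d$, and all agents start at $0$. In one **step**, each agent may draw one stochastic gradient. The agents then gossip once: their messages, forming the columns of a matrix $\Theta$, are replaced by $\Theta W^{(t)}$. After $T$ steps, a single global merging averages the local models into $\hat\theta$.

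An algorithm is **zero-respecting** if each agent's queries, messages and model use only coordinates that have been nonzero in its oracle answers or received messages. DSGD, gradient tracking and our method are zero-respecting.

The letters $c,C$ denote numerical constants. The notation $\tilde O$ hides polylogarithmic factors in $m$, $1/p$, $L/\lambda$, $\Delta\lambda/\varepsilon$, $\sigma^2/\varepsilon$ and $\zeta^2/\varepsilon$, which are defined next.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Mixing).** The matrices $W^{(t)}$ are doubly stochastic, and independent of each other and of all other randomness. For every $\Theta$,
$$\mathbb E\|\Theta W^{(t)}-\bar\Theta\|_F^2\le(1-p)\|\Theta-\bar\Theta\|_F^2,\qquad \bar\Theta=\tfrac1m\Theta\mathbf 1\mathbf 1^\top .$$

**Assumption 2 (Smoothness).** We have $f\in C^4$, $\|\nabla^2f\|\le L$, $\|\nabla^4f\|\le L_4$ and $f(0)-\inf f\le\Delta$.

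**Assumption 3 (Noise and diversity).** Agent $k$ draws independent unbiased estimates of $\nabla f_k$ with variance at most $\sigma_k^2$, where $\frac1m\sum_k\sigma_k^2\le\sigma^2$. Moreover,
$$\tfrac1m\textstyle\sum_k\|\nabla f_k(\theta)-\nabla f(\theta)\|^2\le\zeta^2+L^2\|\theta\|^2 .$$

These conditions follow from Assumptions 1–3 of Zhu et al., with $L=L_2$.

Let $\delta_k$ be the Lipschitz constant of $\nabla f_k-\nabla f$, and let $\delta^2\ge\frac1m\sum_k\delta_k^2$. We allow $\delta=\infty$, so this is not a further assumption.

### 4.2 Convergence Analysis

Define
$$\lambda=(L_4\varepsilon)^{1/3},\qquad \mu=\min\big\{L,\ \lambda+\delta+(L_4\,p\,\sigma^2)^{1/3}\big\}.$$

> **Theorem 1 (Non-convex convergence rate).** Let Assumptions 1–3 hold, and let $\varepsilon$ be small enough that $\lambda\le L$ and $\varepsilon\le\Delta\lambda$. Algorithm 1 uses messages of $d+O(1)$ numbers and achieves $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon$ after
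> $$T=\tilde O\left(\frac\Delta\varepsilon\left[\frac{\lambda\sigma^2}{m\varepsilon}+\sqrt{\lambda L}+\frac{\sqrt{\lambda\mu}}{p}\right]\right)\ \text{ steps.}$$

> **Theorem 2 (Lower bound).** Let $m\ge2$, $\mu\ge C\lambda$ and $\Delta\lambda\ge C\varepsilon\log m$. There is an instance satisfying Assumptions 1–3, with similarity parameter $\delta$, on which every zero-respecting algorithm with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon$ needs
> $$T\ge c\,\frac\Delta\varepsilon\left[\frac{\lambda\sigma^2}{m\varepsilon}+\sqrt{\lambda L}+\frac{\sqrt{\lambda\mu}}{p\log m}\right].$$
> This holds for messages of any size.

**Table 1.** Step counts with $\Delta,L,L_4$ fixed and logarithms omitted.

| Method | Steps |
|---|---|
| DSGD (Koloskova et al.) | $\frac{\sigma^2}{m\varepsilon^2}+\frac{\sqrt p\sigma+\zeta}{p\varepsilon^{3/2}}+\frac1{p\varepsilon}$ |
| DSGD (Zhu et al.) | $\frac{\sigma^2}{m\varepsilon^2}+\frac1\varepsilon+\frac1\varepsilon\sum_tU^{(t)}$ |
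| Gradient tracking (Huang and Yuan) | $\frac{\sigma^2}{m\varepsilon^2}+\frac1{p\varepsilon}$ |
| Theorem 1, any $\delta$ | $\frac{\sigma^2}{m\varepsilon^{5/3}}+\frac1{p\varepsilon^{5/6}}$ |
| Theorem 1, finite $\delta$ | $\frac{\sigma^2}{m\varepsilon^{5/3}}+\frac1{\varepsilon^{5/6}}+\frac{\sqrt\delta}{p\varepsilon^{5/6}}+\frac{\sigma^{1/3}}{(p\varepsilon)^{5/6}}+\frac1{p\varepsilon^{2/3}}$ |

**Proposition 3 (Limit of DSGD).** Let $\varepsilon<\min\{\sigma^2/(8m),\,L\Delta/16,\,\sqrt{L_4\Delta^3}/16\}$. There is an instance with identical local losses on which, for every network and every constant learning rate, DSGD needs $T\ge\Delta L\sigma^2/(32m\varepsilon^2)$ to reach $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^{(t)})\|^2\le\varepsilon$.

**Comparison and Technical Novelty.** One could simulate a single-machine method by reaching consensus after each gradient evaluation. Each of the $\Delta\sqrt{\lambda L}/\varepsilon$ necessary sequential evaluations would then cost about $1/p$ steps. Our network term is smaller by the factor $\sqrt{L/\mu}$, which can be of order $\varepsilon^{-1/6}$.

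Three observations give this gain.

1. Central gradient differences around a shared anchor cancel the third derivative. No term like $U^{(t)}$ arises during local training.
2. Local training needs Hessian accuracy $\mu$ only. It can therefore use the wide difference radius $\sqrt{\mu/L_4}$, which suppresses noise and produces the scale $(L_4p\sigma^2)^{1/3}$.
3. The third derivative is restored by a logarithmic number of corrections. If these fail to contract, they expose a descent direction, whatever the sign of that derivative.

The algorithm is organized around one subproblem.

**Definition 1 (Quadratic task).** Given a symmetric matrix $A$, a vector $b$ and $\alpha,\rho>0$, put $q(x)=\langle b,x\rangle+\frac12\langle x,Ax\rangle$. The task $(A,b,\alpha,\rho)$ is to return one of the following:

- a *solution* $u$, with $\|u\|\le2\rho$, $\|Au+b\|\le2\alpha\rho$ and $\langle u,Au\rangle\le9\alpha\rho^2$;
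- a *certificate* $x$, with $q(x)\le-\frac\alpha{400}(\rho^2+\|x\|^2)$.

For a small numerical constant $\kappa$, define $\alpha$ and $\rho$ by
$$\alpha\rho=\sqrt\varepsilon/10,\qquad L_4\rho^2=\kappa\alpha .\tag{1}$$
Then $\alpha=\Theta(\lambda)$. Let $\rho_i=2^{-i}\rho$ and $J=\max\{1,\lceil\log_2(8L/\alpha)\rceil\}$.

**Algorithm 1.** Agent 1 coordinates through gossip. Start from the anchor $y=0$ and repeat the following cycle. The Hessian $H=\nabla^2f(y)$ is never formed.

1. For $i=0,\dots,J-1$, compute an estimate $b_i$ of
$$b_0^*=\nabla f(y),\qquad b_i^*=\big(\nabla^2f(y+w_i)-H\big)u_{i-1},\qquad w_i=\sum_{j<i-1}u_j+\tfrac12u_{i-1}.$$
Perform the task $(H,b_i,\alpha,\rho_i)$, using local training between gossip phases. If it returns a solution, call it $u_i$.
2. As soon as a task returns a certificate, move $y$ by the candidate of Lemma B.5 with the lowest estimated loss, and start a new cycle.
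3. If all $J$ tasks return solutions, send $y+\sum_iu_i$ to every agent and stop.

### 4.3 How Much Communication Is Needed

**Corollary 4.** Fix $\Delta,L,L_4,\sigma>0$ and $\zeta$. Let $\varepsilon$ be small and $2\le m\le\varepsilon^{-5/6}$. The following hold in the worst case for zero-respecting algorithms, up to logarithms.

- For fixed $\delta\in(0,\infty]$, the parallel SGD count $1/(m\varepsilon^2)$ is attainable if and only if $p\gtrsim m\varepsilon^{7/6}$. The optimal count $1/(m\varepsilon^{5/3})$ is attainable if and only if $p\gtrsim m\varepsilon^{5/6}$.
- For $\delta=0$ and $p\sigma^2\ge C\varepsilon$, the optimal count is attainable if and only if $p\gtrsim m^{6/5}\varepsilon$.

*Proof.* The network term in Theorems 1 and 2 has order $1/(p\varepsilon^{5/6})$ in the first case and $(p\varepsilon)^{-5/6}$ in the second. Compare it with the target count. ∎

## 5 Implications and Discussions

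**Decentralized learning.** With heterogeneous data, the classical DSGD bound matches parallel SGD when $p\gtrsim m\sqrt\varepsilon$. The true threshold for matching that rate is $m\varepsilon^{7/6}$.

**Model merging.** Theorem 2 grants a free final merging, so a final merging cannot remove the network term in the worst case. With identical data, the threshold in Corollary 4 corresponds to only $pT=\tilde\Theta(m^{1/5}\varepsilon^{-2/3})$ effective communication rounds.

## Appendix A: Limitations and Potential Questions

**Q: Is Algorithm 1 a form of DSGD?**

**A:** No. It has the same gradient oracle and gossip primitive, but uses momentum, a coordinator and occasional consensus phases built from gossip. With high probability its final local models already agree. It needs the problem parameters, its constants are large, and we have not tested it empirically.

**Q: What does Theorem 2 leave open?**

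**A:** It concerns zero-respecting algorithms, general unbiased oracles and the worst network with a given $p$. It excludes the corner $\mu<C\lambda$. Its instances satisfy our assumptions, but need not satisfy the additional uniform bounds of Zhu et al. on the gradient, third derivative and diversity. Theorem 1 covers both classes.

## Appendix B: Theory

"With high probability" means that the failure probability can be made inverse-polynomial in the parameters hidden by $\tilde O$, at polylogarithmic cost.

### B.1 Communication and measurement

**Lemma B.1.** Let $0<\upsilon<1/m$ and $0<\xi<1$. Divide time into blocks of $S=\lceil p^{-1}\log(m/(\xi\upsilon^2))\rceil$ steps. The product $\Pi$ of the mixing matrices in a block satisfies $\|\Pi-\frac1m\mathbf 1\mathbf 1^\top\|_F\le\upsilon$ with probability at least $1-\xi$. In such a block, either of the following is possible:

- Any one agent broadcasts a vector exactly.
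- Agent 1 aggregates stochastic gradients drawn at a common point $\theta$. The result has variance at most $4\sigma^2/m$ and bias at most $\upsilon\sqrt m(\zeta+L\|\theta\|)$.

*Proof.* Applying Assumption 1 to the rows of the identity gives $\mathbb E\|\Pi-\frac1m\mathbf 1\mathbf 1^\top\|_F^2\le m(1-p)^S$. Markov's inequality gives the probability bound. On this event, all entries of $\Pi$ lie in $(0,2/m)$.

To broadcast $x$, the sender gossips $(x,1)$ and the others gossip $(0,0)$. Each agent then divides by its last coordinate, as in push-sum (Kempe et al., 2003).

For aggregation, agent 1 receives $\sum_k\Pi_{k1}g_k$, whose variance is at most $\sum_k\Pi_{k1}^2\sigma_k^2$. Its bias is $\sum_k(\Pi_{k1}-\frac1m)(\nabla f_k-\nabla f)$, which Cauchy–Schwarz bounds as claimed. ∎

We call this aggregate the *global oracle*. A linear combination of many samples can be formed locally and aggregated in one block.

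The next lemma integrates Hessian–vector products along a path, following Arjevani et al. (2020). It boosts confidence by the majority selection of Nemirovski and Yudin (1983).

**Lemma B.2.** Fix $y$, a tolerance $\nu>0$ and a length $\Lambda>0$. Put $H=\nabla^2f(y)$ and $\varrho=\sqrt{\nu/L_4}$. For unit $v$, consider the quotient
$$\frac{g(y+\varrho v)-g(y-\varrho v)}{2\varrho},$$
where $g$ is an oracle for $\nabla f$ with variance at most $s^2$. Suppose that the bias of $g$ shifts each such quotient by at most $\nu/12$.

Let $0=x_0,x_1,\dots,x_n$ be an adaptively revealed path of length at most $\Lambda$. With $\tilde O(n+s^2L_4/\nu^3)$ oracle calls, one can estimate every $Hx_t$ online to error $\nu\Lambda$, with high probability.

*Proof.* By Taylor's theorem, the mean of a quotient is within $L_4\varrho^2/6+\nu/12=\nu/4$ of $Hv$.

Maintain $Q$ copies of a running estimate. For a segment of length $\ell$, each copy adds $\ell$ times the average of $\lceil B\ell/\Lambda\rceil$ fresh quotients along the segment, where $B=1+1152s^2L_4/\nu^3$. This uses at most $2Q(n+B)$ calls.

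Put $V=(\nu\Lambda/48)^2$. The error of copy $j$ is a drift of norm at most $\nu\Lambda/4$, plus a martingale $M_{j,t}$. The martingale increment over a segment has conditional variance at most
$$\frac{s^2\ell\Lambda}{2\varrho^2B}\le\frac{V\ell}\Lambda .$$
Let $V_t\le V$ be the sum of these bounds up to time $t$. Given the past, the increments of different copies are independent. Hence
$$\prod_{j=1}^Q\big(\|M_{j,t}\|^2+2V-V_t\big)$$
is a nonnegative supermartingale starting at $(2V)^Q$.

If at least half the copies have $\|M_{j,t}\|>4\sqrt V$, the product is at least $(4V)^Q$. By Ville's inequality, this ever happens with probability at most $2^{-Q}$.

Otherwise, at every time a majority of the copies lie within $\nu\Lambda/3$ of $Hx_t$. Return a copy that is within $2\nu\Lambda/3$ of a majority of the copies. One exists, and its error is at most $\nu\Lambda$. ∎

With a single segment, the lemma *measures $Hx$ at tolerance $\nu$*, meaning to error $\nu\|x\|$. Applied to minibatch means, the same selection estimates a gradient to error $\gamma$ with $\tilde O(1+s^2/\gamma^2)$ calls, provided the bias is at most $\gamma/4$. With the global oracle, each segment or gradient estimate takes a further $\tilde O(1/p)$ gossip steps.

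### B.2 Solving the quadratic task

A *proximal routine for $(A,\beta)$* takes a vector $G$ and returns one of the following:
$$e\ \text{ with }\ \|(A+\beta I)e+G\|\le\tfrac\beta2\|e\|,\qquad\text{or}\qquad v\ne0\ \text{ with }\ \langle v,Av\rangle\le-\tfrac\beta8\|v\|^2 .$$
If $\beta\ge2\|A\|$, then $e=-G/\beta$ qualifies.

The relative error condition is that of Monteiro and Svaiter (2013). Running momentum until negative curvature appears follows Carmon et al. (2017) and Jin et al. (2018). Averaging a localized trajectory follows Li and Lin (2022).

**Lemma B.3.** Let $A$ be $H$ plus a known multiple of $I$, and let $\beta=n^2\alpha$ for an integer $n\ge1$. Suppose Lemma B.2 applies at tolerances $\alpha/200$ and $n\alpha/100$. With high probability, the task $(A,b,\alpha,\rho)$ is completed with at most $n$ proximal calls, $O(n)$ measured segments and $\tilde O(n+s^2L_4/\alpha^3)$ oracle calls.

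*Proof.* Put $h=\rho/n$ and $\nu=\beta/(100n)=n\alpha/100$.

A unit vector $v$ with $\langle v,Av\rangle\le-\alpha/100$ gives the certificate $tv$, where $t=\rho+400\|b\|/\alpha$. Indeed,
$$q(tv)\le t\|b\|-\frac{\alpha t^2}{200}\le-\frac{\alpha}{400}(\rho^2+t^2).$$

**Step (A): The iteration.** Start with $x_0=P_0=0$. Write $\tilde G$ for the estimate of $\nabla q$ supplied by Lemma B.2. For $t=0,\dots,n-1$:

1. Call the proximal routine on $\tilde G(x_t+P_t)$. If it returns negative curvature, output the resulting certificate. Otherwise call its answer $e_t$, and set $d_t=P_t+e_t$ and $x_{t+1}=x_t+d_t$.
2. Measure $Ad_t$ afresh at tolerance $\nu$. If the measured value of $\langle d_t,Ad_t\rangle$ is below $-2\nu\|d_t\|^2$, output the certificate generated by $d_t/\|d_t\|$.
3. If $\|e_t\|>h$, output $x_{t+1}$. Otherwise set $P_{t+1}=P_t-\tilde G(x_{t+1})/\beta$, and output $x_{t+1}$ if $\|P_{t+1}\|>h$.

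The points at which $\tilde G$ is needed form a path of length at most $2nh=2\rho$. Tolerance $\alpha/200$ therefore gives $\|\tilde G-\nabla q\|\le\alpha\rho/100=\nu h$. The stated costs follow from Lemma B.2.

**Step (B): Energy.** Put
$$E_t=q(x_t)+\tfrac\beta2\|P_t\|^2,\qquad G=\nabla q(x_{t+1}),\qquad P'=P_t-G/\beta .$$
Direct expansion gives
$$q(x_{t+1})+\tfrac\beta2\|P'\|^2-E_t=\frac{\|G+\beta e_t\|^2}{2\beta}-\frac\beta2\|e_t\|^2-\frac12\langle d_t,Ad_t\rangle .$$
The proximal condition gives $\|G+\beta e_t\|\le\frac\beta2\|e_t\|+\nu h$. If line 2 does not stop, then
$$\langle d_t,Ad_t\rangle\ge-3\nu\|d_t\|^2\ge-6\nu(h^2+\|e_t\|^2).$$
Since $\nu\le\beta/100$, we obtain
$$q(x_{t+1})+\tfrac\beta2\|P'\|^2\le E_t+4\nu h^2-\tfrac\beta5\|e_t\|^2 .\tag{2}$$
If the iteration continues, then $\|P_{t+1}\|\le h$ and $\|P_{t+1}-P'\|\le\nu h/\beta$. This gives $E_{t+1}\le E_t+5\nu h^2$. As $E_0=0$, throughout the run we have
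$$E_t+4\nu h^2\le5n\nu h^2=\beta h^2/20 .$$

**Step (C): Stopping in line 3.** Let $D=\max\{h,\|e_t\|\}$. Either $\|e_t\|>h$ or $\|P'\|\ge0.99h$. In both cases (2) gives
$$q(x_{t+1})\le\frac{\beta h^2}{20}-\frac{\beta D^2}5\le-\frac3{20}\beta D^2 .$$
Also $\|x_{t+1}\|\le2nD$, so $\alpha(\rho^2+\|x_{t+1}\|^2)\le5\beta D^2$. Thus $x_{t+1}$ is a certificate.

**Step (D): No stopping.** Let $u=\frac1n\sum_{t=1}^nx_t$, so that $\|u\|\le2\rho$. Since $\sum_{t=1}^n\tilde G(x_t)=-\beta P_n$,
$$\|Au+b\|\le\beta h/n+\nu h\le2\alpha\rho .$$
In particular, $|\langle u,Au+b\rangle|\le4\alpha\rho^2$.

If $\langle b,u\rangle\le-5\alpha\rho^2$, then $q(u)=\frac12\langle b,u\rangle+\frac12\langle u,Au+b\rangle\le-\alpha\rho^2/2$, so $u$ is a certificate. Otherwise $\langle u,Au\rangle\le9\alpha\rho^2$, and $u$ is a solution. ∎

Running the same procedure inside one agent implements the proximal routine.

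**Lemma B.4 (Local training).** Suppose $\beta\ge C\delta$ and $\beta^3\ge L_4p\sigma^2$, and suppose the global oracle can measure at tolerance $\beta/16$. With high probability, a proximal call for $(H,\beta)$ takes $\tilde O(\sqrt{L/\beta}+1/p)$ steps.

*Proof.* Call agent $k$ *good* if $\sigma_k\le2\sigma$ and $\delta_k\le2\delta$. By Markov's inequality, at least half the agents are good.

Put $A=H+\beta I$ and $\alpha'=\beta/30000$. A good agent's own oracle shifts each quotient by at most $2\delta$. For large $C$, it therefore satisfies Lemma B.2 at every tolerance $\nu\ge\alpha'/200$.

Let $n'$ be the least integer with $n'^2\alpha'\ge2(L+\beta)$. Using Lemma B.3 with the trivial proximal routine, a good agent completes any task $(A,b,\alpha',\rho')$ without communication. This takes
$$\tilde O(n'+\sigma^2L_4/\beta^3)=\tilde O(\sqrt{L/\beta}+1/p)\ \text{ steps.}$$

**Step (A): Iterative refinement.** Given $G$, start from $e=0$ and write $R=Ae+G$. Measure $Ae$ at tolerance $\beta/16$, obtaining an estimate $\tilde R$ of $R$.

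If $\|\tilde R\|\le\beta\|e\|/4$, return $e$. In this case $\|R\|\le5\beta\|e\|/16$.

Otherwise $\|R-\tilde R\|\le\|\tilde R\|/4$. Perform the task $(A,\tilde R,\alpha',\|\tilde R\|/(8\alpha'))$.

- If it returns a solution $u$, replace $e$ by $e+u$ and repeat. The new residual has norm at most $\|\tilde R\|/2\le\frac23\|R\|$.
- If it returns a certificate $x$, return $x$. Here $q(x)\le-\|\tilde R\|^2/(25600\alpha')<-\|\tilde R\|^2/\beta$. This forces $\langle x,Hx\rangle<-\frac\beta2\|x\|^2$, since otherwise $q(x)\ge-\|\tilde R\|\|x\|+\frac\beta4\|x\|^2\ge-\|\tilde R\|^2/\beta$.

After $O(\log(2+L/\beta))$ repetitions, $\|R\|\le\beta\|G\|/(16(L+\beta))$. Then $(L+\beta)\|e\|\ge\|G\|/2$, so $\|R\|\le\beta\|e\|/8$ and the stopping test succeeds.

**Step (B): Verification.** Agent 1 sends $G$ to a uniformly random agent. That agent runs Step (A), cut off at the above time bound, and sends back its answer $x$. The network measures $Hx$ at tolerance $\beta/16$ with the global oracle.

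The answer is accepted as a proximal point if the measured residual is at most $3\beta\|x\|/8$. It is accepted as negative curvature if the measured value of $\langle x,Hx\rangle$ is below $-\beta\|x\|^2/4$.

Every accepted answer is valid, and a good agent's answer is accepted with high probability. Logarithmically many attempts therefore suffice. Each attempt takes $\tilde O(\sqrt{L/\beta}+1/p)$ steps. ∎

### B.3 Turning a certificate into descent

In Algorithm 1, we estimate $b_0^*$ to error $\kappa\alpha\rho$. For $i\ge1$, we obtain $b_i$ from two measurements at tolerance $\kappa\alpha$. Since $\|u_{i-1}\|\le4\rho_i$,
$$\|b_i-b_i^*\|\le8\kappa\alpha\rho_i\qquad(i\ge0).\tag{3}$$
Handling a cubic term through repeated problems with a fixed Hessian appears in Nesterov (2021) for convex functions. The next lemma takes the place of convexity.

**Lemma B.5.** Suppose stage $i$ returns a certificate. If $\kappa$ is small enough, one can list $O(J)$ vectors of norm $O(\rho)$, at least one of which satisfies $f(y+v)\le f(y)-\alpha\rho^2/2000$.

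*Proof.* Let $x$ be the certificate and $D^2=\rho_i^2+\|x\|^2$. By (1), for $\|v\|=O(\rho)$, the cubic Taylor polynomial at $y$ approximates $f(y+v)$ to error $O(\kappa)\alpha\rho^2$.

**Case $i=0$.** Write $g=\nabla f(y)$. By (3),
$$\langle g,x\rangle+\tfrac12\langle x,Hx\rangle\le-\alpha D^2/500 .$$
Let $X=\pm\rho x/D$, with the sign chosen so that $\langle g,X\rangle\le0$. Since $\rho\le D$,
$$\langle g,X\rangle+\tfrac12\langle X,HX\rangle\le-\alpha\rho^2/500 .$$
Let $t=1/2$ with probability $8/9$, and $t=-1$ otherwise. Then $\mathbb Et=\mathbb Et^2=1/3$ and $\mathbb Et^3=0$, so
$$\mathbb Ef(y+tX)-f(y)\le-\alpha\rho^2/1500+O(\kappa)\alpha\rho^2 .$$
The list $\{\pm X,\pm X/2\}$ works, and forming it does not require knowing the sign.

**Case $i\ge1$.** Write $\mathsf T=\nabla^3f(y)$. Since $\|w_i\|\le4\rho$, Taylor's theorem and (3) give $\|b_i-\mathsf T[w_i,u_{i-1}]\|=O(\kappa)\alpha\rho_i$. Therefore
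$$\mathsf T[w_i,u_{i-1},x]+\tfrac12\langle x,Hx\rangle\le-\alpha D^2/500 .\tag{4}$$

Write $w_i=\sum_{j<i}c_ju_j$ with $c_j\in\{1,\frac12\}$. Let $w$ equal $2^{j+1}c_ju_j$ with probability $2^{-j-1}$ for each $j<i$, and $0$ otherwise. Definition 1 gives
$$\mathbb Ew=w_i,\qquad\|w\|\le4\rho,\qquad\langle w,Hw\rangle\le36\alpha\rho^2 .$$

Put $K=10^5$ and $r=K\rho$. With independent uniform signs $s_1,s_2$, define
$$v=s_1X+s_2Y+s_1s_2Z,\qquad X=\frac rDx,\quad Y=\frac r{\sqrt K D}u_{i-1},\quad Z=\sqrt K\,w .$$
Then $\|v\|\le2r$. Both $\langle Y,HY\rangle$ and $\langle Z,HZ\rangle$ are at most $36\alpha r^2/K$.

Averaging over the signs removes the linear term and the mixed quadratic terms. The only cubic term that remains is $\mathsf T[X,Y,Z]$. Averaging over $w$ as well and using (4),
$$\mathbb Ef(y+v)-f(y)\le-\frac{\alpha r^2}{500}+\frac{36\alpha r^2}K+O(\kappa)\alpha\rho^2\le-\frac{\alpha\rho^2}{2000}.$$
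The support of $v$ is the required list. ∎

### B.4 Proof of Theorem 1

First suppose that all blocks, measurements and proximal calls succeed.

**Step (A): Cycles ending in a certificate.** For each candidate $v$, estimate $f(y+v)-f(y)$ by Simpson's rule,
$$\tfrac16\big\langle\nabla f(y)+4\nabla f(y+v/2)+\nabla f(y+v),\,v\big\rangle,$$
using gradient estimates of error $\kappa\alpha\rho$. The rule is exact for cubic $f$, so its total error is $O(\kappa)\alpha\rho^2$.

For small $\kappa$, the selected candidate decreases $f$ by at least $\alpha\rho^2/4000$. The number of cycles is thus at most
$$N=1+\frac{4000\Delta}{\alpha\rho^2}=O(\Delta\lambda/\varepsilon).$$

**Step (B): The last cycle.** The midpoint of the displacement $u_i$ is $y+w_{i+1}$. Along this displacement, the gradient changes by
$$\nabla^2f(y+w_{i+1})u_i=Hu_i+b_{i+1}^*,$$
up to an error of at most $L_4\|u_i\|^3/24\le\kappa\alpha\rho_i$. Summing over $i<J$ and using (3),
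$$\Big\|\nabla f\Big(y+\sum_iu_i\Big)\Big\|\le\sum_{i<J}\big(\|Hu_i+b_i\|+9\kappa\alpha\rho_i\big)+\|b_J^*\|\le6\alpha\rho+8L\rho_J\le7\alpha\rho .$$
The squared gradient norm is therefore below $\varepsilon/2$.

**Step (C): Cost.** Let $n$ be the least positive integer with $\beta=n^2\alpha\ge C\mu$. Then $n=O(\sqrt{\mu/\lambda})$. If $\mu=L$, use the trivial proximal routine. Otherwise Lemma B.4 applies.

Apply Lemma B.3 with the global oracle, for which $s^2=4\sigma^2/m$. Since $L_4/\alpha^3=\Theta(1/\varepsilon)$, one task takes
$$\tilde O\left(\frac{\sigma^2}{m\varepsilon}+n\Big(\sqrt{L/\beta}+\frac1p\Big)\right)=\tilde O\left(\frac{\sigma^2}{m\varepsilon}+\sqrt{\frac L\lambda}+\frac1p\sqrt{\frac\mu\lambda}\right)$$
steps. Estimating one $b_i$, or testing one candidate, costs no more. A cycle contains $O(J)$ such operations. Multiplying by $N$ gives the claimed $T$.

**Step (D): Bias and failures.** In a successful run, all queries lie within distance $O(N\rho+\sqrt{L/L_4})$ of the origin. All global tolerances satisfy $\nu=\Omega(\lambda)$, so $\nu\varrho=\Omega(\sqrt\varepsilon)$. A global bias of $c\sqrt\varepsilon$ therefore meets every bias requirement. An inverse-polynomial $\upsilon$ in Lemma B.1 achieves it.

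With high probability, all blocks in the time budget satisfy Lemma B.1. Condition on the mixing matrices, which are independent of the samples. A union bound over the polynomially many subroutine calls then shows that the whole run succeeds with high probability.

Stop at the time budget in any case. Let each agent project its model onto a ball about $0$ of radius $R_0=O(N\rho)$ that contains every successful output. On this ball, $\|\nabla f\|\le\sqrt{2L\Delta}+LR_0$, which is $\sqrt\varepsilon$ times a polynomial in the parameters. A small enough inverse-polynomial failure probability adds at most $\varepsilon/2$ to $\mathbb E\|\nabla f(\hat\theta)\|^2$. ∎

### B.5 Proof of Theorem 2

The coupling function below is adapted from Carmon et al. (2020). The idea of a chain of blocks is due to Zhou (2026). We also use the alternating split of Arjevani and Shamir (2015), the Bernoulli oracle of Arjevani et al. (2023), and its use against local updates by Woodworth et al. (2021). Our links saturate at the smallest scale that the fourth-derivative bound allows, which makes the noise term tight.

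**Step (A): The function.** Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\Phi=\frac\pi2+\arctan$, and put
$$\Upsilon(z,a)=\Psi(-z)\Phi(-a)-\Psi(z)\Phi(a).$$
This function and its derivatives up to order four are bounded, and both first partial derivatives are nonpositive. It vanishes for $|z|\le\frac12$, and $\partial_a\Upsilon=-1/(1+a^2)$ for $|z|\ge1$.

Take $N$ blocks $x^1,\dots,x^N\in\mathbb R^{3n}$, and set
$$a_i=n^{-1/2}\sum_{j\le n}x^i_j,\qquad z_i=n^{-1/2}\sum_{j>2n}x^i_j,\qquad z_0=1 .$$
Define
$$F(x)=\sum_{i=1}^N\Big[\Upsilon(z_{i-1},a_i)+\sum_{j=1}^{3n-1}\varphi(x^i_{j+1}-x^i_j)\Big],\qquad\varphi(t)=n^4\big(\sqrt{1+t^2/n^2}-1\big).$$
We have $|\varphi'|\le n^3$, $|\varphi''|\le n^2$ and $|\varphi^{(4)}|\le C$. The functionals $a_i,z_i$ for $i\ge1$ are orthonormal, and each coordinate belongs to at most two links. Hence
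$$\|\nabla^2F\|\le Cn^2,\qquad\|\nabla^4F\|\le C,\qquad F(0)-\inf F\le CN .$$

**Step (B): Large gradients.** We claim that there are constants $n_0$ and $c_0>0$ such that, for $n\ge n_0$, the condition $z_N=0$ implies $\|\nabla F\|\ge c_0$.

We may assume $\|\nabla F\|\le1$. Summing the first $j$ partial derivatives in block $i$ gives $|\varphi'(x^i_{j+1}-x^i_j)|\le C\sqrt n$. For large $n_0$ this is at most $n^3/2$, a range in which $|\varphi'(t)|\ge n^2|t|/2$. Adjacent coordinates therefore differ by $O(n^{-3/2})$, and so $|a_i-z_i|\le C$.

Take the first $i$ with $|z_i|<1$. Then $|z_{i-1}|\ge1$ and $|a_i|\le C+1$. In the sum of all partial derivatives of block $i$, the link terms cancel and the remaining terms share a sign. Thus
$$\sqrt{3n}\,\|\nabla F\|\ge\frac{\sqrt n}{1+a_i^2},$$
which proves the claim.

**Step (C): Scaling and progress.** Put
$$f(\theta)=\gamma rF(\theta/r),\qquad\gamma=2\sqrt\varepsilon/c_0,\qquad r=(C\gamma/L_4)^{1/3}.$$
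Assumption 2 holds for $N=\lfloor c\Delta\lambda/\varepsilon\rfloor$ and every $n\le c\sqrt{L/\lambda}$.

Let $W^{(t)}=\frac1m\mathbf 1\mathbf 1^\top$ with probability $p$, which we call a *synchronization*, and let $W^{(t)}=I$ otherwise. This satisfies Assumption 1.

Order the coordinates block by block. Call the links with $n\le j\le2n$ *bridges*. There are $E=N(n+1)$ of them. An agent has *crossed* a bridge if it has seen a nonzero coordinate to the right of it.

Suppose a query vanishes to the right of a bridge in block $i$. Then $z_i=0$ and all later blocks vanish. The only contribution to the gradient on that side comes from the bridge itself, at its right endpoint. A query therefore crosses at most one new bridge, and does so only if the answer includes that bridge's term.

Let $Z$ count the bridges crossed by at least one agent within $T$ steps. If $Z<E$, the merged model has $z_N=0$, so $\|\nabla f(\hat\theta)\|^2\ge4\varepsilon$. Any successful algorithm must therefore have
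$$\mathbb EZ\ge E/2 .\tag{5}$$

For $\omega\in(0,1]$, define the *$\omega$-oracle* as follows. It finds the first bridge, if any, to whose right the query vanishes. It multiplies that bridge's gradient by $B/\omega$, where $B\sim\mathrm{Bernoulli}(\omega)$. This oracle is unbiased, with variance at most $2\gamma^2n^6(1-\omega)/\omega$. A query can cross a new bridge only when $B=1$.

**Step (D): Four instances.** All agents share $f$, except in the third instance.

*Computation.* Use exact gradients and $n=\Theta(\sqrt{L/\lambda})$. Then $Z\le T$, so $T\ge c\Delta\sqrt{\lambda L}/\varepsilon$.

*Sampling.* Use $n=n_0$ and $\omega=\min\{1,2\gamma^2n_0^6/\sigma^2\}$. Then $\mathbb EZ\le\omega mT$, so $T\ge c\Delta\lambda\sigma^2/(m\varepsilon^2)$.

Since $\mu\ge C\lambda$, at least one of $\delta$ and $(L_4p\sigma^2)^{1/3}$ is at least $\mu/3$. Take $n=\lfloor c\sqrt{\mu/\lambda}\rfloor\ge n_0$ and use the corresponding instance below.

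*Heterogeneity, when $\delta\ge\mu/3$.* Split the agents into two groups, each of size at least $m/3$. Assign the bridges alternately to the two groups, with weights at most $3$ chosen so that the average loss is $f$. All other terms are shared, and gradients are exact.

Each $\nabla f_k-\nabla f$ vanishes at $0$ and has Lipschitz constant at most $C\lambda n^2\le\min\{\delta,L\}$, so Assumption 3 holds. At most one new bridge is crossed between consecutive synchronizations. Hence $\mathbb EZ\le1+pT$.

*Noise, when $(L_4p\sigma^2)^{1/3}\ge\mu/3$.* The choice of $n$ ensures $2\gamma^2n^6\le p\sigma^2$, so the $p$-oracle is admissible.

After a draw with $B=1$, an agent obtains another before the next synchronization with probability $(1-p)/(2-p)\le1/2$. In one interval between synchronizations, it thus obtains at least $j$ such draws with probability at most $2^{1-j}$. By a union bound, the maximum over agents has mean at most $3+\log_2m$.

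This bound holds conditionally on the past at the start of each interval. In expectation, at most $1+pT$ intervals start by time $T$. Hence $\mathbb EZ\le(1+pT)(3+\log_2m)$.

In both of the last two cases, (5) and $E\ge C\log m$ give
$$T\ge\frac{cE}{p\log m}\ge\frac{c'\Delta\sqrt{\lambda\mu}}{\varepsilon\,p\log m}.$$
Choosing the instance with the largest of the three bounds proves the theorem. ∎

### B.6 Proof of Proposition 3

This is the familiar step-size trade-off for SGD; compare Drori and Shamir (2020). Give every agent the loss
$$f(u,w)=\tfrac L2u^2-\Delta\sin(4\sqrt\varepsilon\,w/\Delta),$$
with independent Gaussian noise of variance $\sigma^2$ in the first gradient coordinate. The conditions on $\varepsilon$ ensure Assumption 2. Let $\eta$ be the learning rate.

The coordinate $w$ is the same at every agent, and the argument of the sine moves by at most $16\eta\varepsilon/\Delta$ per step. The squared gradient norm is therefore at least $4\varepsilon$ for all $t\le t_0=\Delta/(16\eta\varepsilon)$. Success requires $T\ge4\max\{1,t_0\}$, and in particular $T\ge4/(\eta L)$.

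For every network and every $t\ge T/4$, the merged first coordinate satisfies
$$\mathbb E(L\bar u_t)^2=\frac{(\eta L)^2\sigma^2}m\sum_{i<t}(1-\eta L)^{2i}\ge\frac{\sigma^2}{4m}\min\{\eta L,1\}.$$
At least half the indices satisfy $t\ge T/4$. Since $8m\varepsilon<\sigma^2$, success requires $\eta L\le8m\varepsilon/\sigma^2$. Substituting this into $T\ge4t_0$ proves the claim. ∎
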